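# Sharp Pareto Front Recovery Guarantees for Smooth Tchebycheff Scalarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth Tchebycheff (STCH) scalarization combines $m$ objectives into one, using a preference vector and a smoothing parameter $\mu$. The theorem of Lin et al. (2024) says that it reaches every Pareto solution for small $\mu$, provided that the Pareto front is a smooth surface with positive normals and bounded curvature. However, this hypothesis fails on standard benchmarks, and the theorem gives no value of $\mu$. In this work, we replace the hypothesis by a necessary and sufficient condition with an explicit $\mu$. We then drop all conditions on the shape of the front. For every subanalytic problem, a class that includes polynomial problems and common neural networks on bounded boxes, STCH reaches the whole front except for an area of $O(\mu\log(1/\mu))$. This rate is optimal for every $m$. For $C^k$ objectives in $n$ variables, STCH reaches almost every properly Pareto optimal point as $\mu\to0$ if $k\ge\max\{2,n-m+2\}$. For every smaller $k$, it can miss almost all of them.

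## 1 Introduction

When objectives conflict, a decision maker has to choose among the optimal trade-offs, which form the Pareto front. A scalarization lets the decision maker express this choice through a preference vector. Trade-offs that are optimal for no preference are unavailable, however accurately the scalar problem is solved.

Linear scalarization reaches only the points that have a supporting hyperplane. Tchebycheff scalarization reaches the whole front, but it is nonsmooth. Lin et al. (2024) proposed its log-sum-exp smoothing, and their main theorem states that a sufficiently small smoothing parameter preserves full recovery on regular fronts. A recent tutorial (Jiang et al., 2026) still lists this theorem as the recovery guarantee for STCH on nonconvex fronts. Yet even polynomial objectives produce fronts with corners, jumps and degenerate normals, and the theorem says nothing about any part of such a front.

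**Table 1.** Guarantees for exact recovery by STCH scalarization.

| Result | Hypothesis | Part of the front reached | Sharpness |
|---|---|---|---|
| Lin et al. (2024) | $C^2$ front, positive normals | All, for an unspecified $\mu$ | Sufficient only |
| Theorem 3.3 | Bounded weighted curvature | All, for an explicit $\mu$ | Necessary and sufficient |
| Theorem 3.5 | Subanalytic problem, any front | All but area $O(\mu\log\frac1\mu)$ | Optimal rate |
| Theorem 3.6 | $C^k$ objectives, any front | Almost all proper points | Optimal $k$ |

This work determines how much of the front survives smoothing. Table 1 compares our three contributions with the earlier guarantee.

- We characterize the problems on which STCH reaches all Pareto solutions, assuming only compactness. We also give explicit smoothing parameters and preferences.
- We prove that on every subanalytic problem the missed points lie within $O(\mu\log(1/\mu))$ of a fixed set of dimension at most $m-2$. A cubic example shows that the logarithm is necessary.
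- We find the exact order of differentiability of the objectives that guarantees recovery of almost every properly Pareto optimal point.

## 2 Preliminaries and Related Work

We minimize a continuous map $f=(f_1,\dots,f_m)$, $m\ge2$, over a nonempty compact set $X\subset\mathbb R^n$. Fix a reference point $z^*$ with $z_i^*<\min_X f_i$, and put
$$Y=f(X)-z^*,\qquad U=Y+\mathbb R^m_+ .$$
Unconstrained problems with coercive objectives are included, since restricting them to a large cube does not change $U$. Vector inequalities are componentwise. We write $\Delta$ for the probability simplex, $\mathbf 1$ for the all-ones vector, $|\cdot|$ for the Euclidean norm, and "area" for $(m-1)$-dimensional Hausdorff measure.

**Definition 2.1** (Pareto Front and Proper Points). *The Pareto front $P$ consists of the $y\in Y$ for which no other $y'\in Y$ satisfies $y'\le y$. A point $y\in P$ is proper (Geoffrion, 1968) if, for some $M>0$,*
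$$\max_i(y_i-y_i')\le M\max_j(y'_j-y_j)\qquad\forall y'\in Y.$$
*The set of proper points is denoted by $P_{\rm prop}$.*

By compactness, every point of $U$ lies above a point of $P$. We fix $0<a\le b$ with $P\subset[a,b]^m$.

**Smooth Tchebycheff Scalarization.** For $\lambda\in\Delta$ and $\mu>0$, the STCH function is
$$g_\mu(y\mid\lambda)=\mu\log\sum_{i=1}^m e^{\lambda_iy_i/\mu}.$$
A point $y\in P$ is *reached* at $\mu$ if it minimizes $g_\mu(\cdot\mid\lambda)$ over $Y$, or equivalently over $U$, for some $\lambda\in\Delta$. Let $S_\mu$ be the set of reached points. In our compact setting, the main theorem of Lin et al. reads as follows.

**Theorem 2.2** (Lin et al., 2024, Theorem 3.8). *Suppose that $P$ is compact and lies in the zero set of a $C^2$ function whose partial derivatives are positive on $P$. Then $S_\mu=P$ for all sufficiently small $\mu$.*

Their setting excludes weakly Pareto optimal points outside $P$, which makes $P$ closed. Their argument compares second-order expansions at an assumed point of tangency. We do not rely on it: Corollary 3.4 contains Theorem 2.2, with a construction of the preference and a proof of global optimality.

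Qiu et al. (2024) extend STCH to reinforcement learning, and Kubo et al. (2026) prove full recovery when the attainable set is a convex polytope. The preprint arXiv:2612.26415 observes, for a related weighted log-sum-exp, that a Pareto point with a positive normal can be made stationary at any smoothing level. This does not make the point a minimizer.

**Convexification of the Front.** Li (1996) and Li & Biswal (1998) convexify regular fronts by power and exponential transformations, and Goh & Yang (1998) estimate the required power. Neussel & Stein (2026a; 2026b) study such transformations in general and weaken the hypotheses under which a weighted norm attains an efficient point. They also bound the exponent needed to approximate proper points. Corollary 3.4 is an STCH counterpart of these attainment results, and Lemma A.2 borrows the exponential change of variables. In these works the weights and the exponent are chosen separately. In STCH, $\lambda_i$ sets both the slope and the curvature of a level surface.

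**Variational Analysis.** Our criterion is a weighted form of the proximal normal inequality. Quadratic support conditions play a similar role in augmented Lagrangian duality (Rockafellar, 1974). Generic second-order regularity is known in semialgebraic optimization (Drusvyatskiy et al., 2016), and Theorem 3.5(3) is in that spirit. We are not aware of an earlier necessary and sufficient condition for STCH, a sharp rate for the missed area, or a sharp differentiability threshold.

## 3 Pareto Front Recovery by STCH Scalarization

We first describe preferences through normal vectors. We then use this description to study full recovery and recovery on arbitrary fronts.

### 3.1 From Normals to Preferences

For $w\ge0$ and $s\in\mathbb R$, let
$$E_w(s)=\int_0^s e^{wu}\,du,$$
so that $E_w(s)=(e^{ws}-1)/w$ for $w>0$. This function is increasing in $s$. It is also strictly increasing in $w$ whenever $s\neq0$.

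**Lemma 3.1** (Preference for a Given Normal). *Let $y\in P$, $\nu\in\Delta$ and $\mu>0$. There are unique $w\in\mathbb R^m_+$ and $t>0$ with*
$$w_ie^{w_iy_i}=t\nu_i\quad\forall i,\qquad \sum_iw_i=1/\mu. \tag{1}$$
*Every preference equals $\mu w$ for some $\nu$. The point $y$ minimizes $g_\mu(\cdot\mid\mu w)$ if and only if*
$$\sum_i\nu_iE_{w_i}(h_i)\ge0\qquad\forall h\in U-y. \tag{2}$$
*With $\beta=a/(mb\mu)$ and $\tau=e^{b/\mu}/\mu$, we have*
$$\beta\nu_i\le w_i\le\tau\nu_i,\qquad w_i\ge\beta-b^{-1}\log(1/\nu_i). \tag{3}$$

The proof is in Appendix A.1. We call a vector $\nu$ satisfying (2) a *certificate* for $y$. The left side of (2) is $\nu\cdot h+O(|h|^2)$ near $h=0$. Hence a certificate is orthogonal to every differentiable curve in $Y$ that passes through $y$.

### 3.2 Reaching All Pareto Solutions

By (3), the exponent $w_i$ is comparable to $\nu_i$ when $\mu$ is fixed. The curvature that (2) can tolerate in coordinate $i$ is therefore of order $\nu_i^2$.

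**Definition 3.2** (Weighted Curvature). *For $y\in P$, let $\kappa(y)$ be the least $\kappa\ge0$ for which some $\nu\in\Delta$ satisfies*
$$\sum_i\nu_ih_i+\frac\kappa2\sum_i\nu_i^2h_i^2\ge0\qquad\forall h\in U-y.$$
*If there is no such $\kappa$, put $\kappa(y)=\infty$.*

The least value exists because $\Delta$ is compact. No differentiability is required, and $\nu$ may have zero entries.

**Theorem 3.3** (Characterization of Full Recovery). *If $0<\mu'<\mu$, then $S_\mu\subset S_{\mu'}$. For all $y\in P$ and $\mu>0$,*
$$\kappa(y)\le\frac{a}{2mb\mu}\quad\Longrightarrow\quad y\in S_\mu\quad\Longrightarrow\quad\kappa(y)\le\frac{2\sqrt m\,e^{b/\mu}}{\mu}.$$
*Consequently, $S_\mu=P$ for some $\mu>0$ if and only if $\kappa^*=\sup_P\kappa$ is finite. In that case $S_\mu=P$ for all $0<\mu\le a/(2mb\kappa^*)$.*

*Proof Sketch.* Raising the very negative coordinates of $h$ keeps $y+h$ in $U$. This truncation turns the quadratic inequality into an exponential one, and (3) supplies the required exponents. The converse uses the upper bound in (3). Appendix A.2 gives the details. ∎

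If $U$ is convex, then $\kappa^*=0$ and every $\mu$ works, as in Corollary 3.9 of Lin et al. For normals bounded away from zero, ordinary curvature can be used.

**Corollary 3.4** (Positive Normals). *Let $\rho,K>0$ and $A\subset P$. Assign to each $y\in A$ a vector $\nu\in\Delta$ with $\min_i\nu_i\ge\rho$, and consider the inequality*
$$\nu\cdot h+\tfrac K2|h|^2\ge0. \tag{4}$$

1. *If (4) holds for all $y\in A$ and $h\in U-y$, then $A\subset S_\mu$ whenever*
$$\frac1\mu\ge\frac ma\Big(\frac{2bK}{\rho}+\log\frac1\rho\Big). \tag{5}$$
2. *Suppose that $A$ is compact and that, for some $\delta>0$, (4) holds for all $y\in A$ and $h\in P-y$ with $\|h\|_\infty\le\delta$. Then $A\subset S_\mu$ for all small $\mu$.*
3. *For each $m$, there is a family of problems on which (5) is necessary up to a factor $2+o(1)$ as $K\to\infty$.*

The proof is in Appendix A.3. Part 2 with $A=P$ implies Theorem 2.2 by Taylor's formula.

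### 3.3 Arbitrary Fronts of Subanalytic Problems

When $\kappa^*=\infty$, every $\mu$ misses some points, and we ask how many. The next theorem assumes only that $Y$ is subanalytic. This holds when $X$ is a box and $f$ is built from finitely many real-analytic functions, maxima and minima. Examples include the empirical squared and cross-entropy losses of ReLU, sigmoid and softmax networks.

**Theorem 3.5** (Optimal Rate for the Missed Area). *Suppose that $Y$ is subanalytic.*

1. *There are a compact subanalytic set $Z$ with $\dim Z\le m-2$ and a constant $C$ such that, for all small $\mu$, every $y\in P$ with $\operatorname{dist}(y,Z)>C\mu\log(1/\mu)$ belongs to $S_\mu$. Moreover,*
$$\operatorname{area}(P\setminus S_\mu)=O\big(\mu\log(1/\mu)\big).$$
2. *For each $m\ge2$, there is a problem with polynomial objectives of degree at most three on a box such that, for every $z^*$ and all small $\mu$,*
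$$\operatorname{area}(P\setminus S_\mu)\ge\tfrac12\mu\log(1/\mu).$$
3. *The set $P\setminus\bigcup_{\mu>0}S_\mu$ is subanalytic, and it is empty or has dimension less than $\dim P$.*

*Proof Sketch.* At distance $r$ from a suitable set $Z$, each entry of the normal is at least $r^N$. Its logarithm is convex or concave along each coordinate direction, so it has derivative $O(r^{-1}\log(1/r))$. A local-to-global lemma shows that exponents of this size suffice in (2). The lower bound comes from a front with a jump next to a degenerate normal. Appendix A.4 gives the details. ∎

Part 3 covers fronts of dimension below $m-1$, for which the area bound is trivial.

### 3.4 Arbitrary Fronts of Finitely Differentiable Problems

For general differentiable objectives, recovery depends on the number of decision variables.

**Theorem 3.6** (Differentiability Threshold). *Let $X=[0,1]^n$ with $n\ge m-1$, let $k\ge1$ be an integer, and put $k_0=\max\{2,n-m+2\}$.*

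1. *If $k\ge k_0$ and $f$ is $C^k$ near $X$, then $\operatorname{area}(P_{\rm prop}\setminus S_\mu)\to0$ as $\mu\to0$.*
2. *If $k<k_0$, there is a $C^k$ problem for which $P=P_{\rm prop}$ has positive area, while $\bigcup_{\mu>0}S_\mu$ has area zero.*

*Proof Sketch.* For $k\ge k_0$, Sard's theorem removes the values at which the Jacobian has rank below $m-1$. Near any other Pareto point, the boundary of $U$ is a level set of a semiconvex function, and Alexandrov's theorem gives (4) almost everywhere. For $k<k_0$, there are enough variables to realize a rough front with a $C^k$ map. Appendix A.5 gives the details. ∎

## 4 Case Studies

In the examples we list values of $f$. The shift by $z^*$ does not affect the differences $h$.

**A Concave Benchmark.** Problems F4–F6 of Lin et al. (2024) have the front $\{(s,1-s^2):0\le s\le1\}$. For $0<s<1$, a certificate must be proportional to $(2s,1)$. Substituting $h=(u,-2su-u^2)$ in (2) gives
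$$(sw_1+2s^2w_2-1)u^2+O(u^3)\ge0.$$
Since $w_1+w_2=1/\mu$, every point with $0<s<\min\{\mu,1/2\}$ is missed. Thus **no smoothing parameter reaches this whole front**.

Conversely, $2sh_1+h_1^2+h_2\ge0$ on $U-y$. By Lemma A.1, the point is reached if $w_1\ge2/s$. Since $\log(1/\nu_1)\le2/s$, (3) guarantees this for $s\ge2m(b+1)\mu/a$. The missed length is therefore $\Theta(\mu)$.

**A Smooth Front with Many Improper Points.** Let $\chi\ge0$ be a $C^\infty$ function that vanishes exactly on a Cantor set of positive measure in $(0,1)$. Put $f(s)=(s,-\int_0^s\chi)$ on $[0,1]$. The second objective is strictly decreasing, so every $s$ is Pareto optimal.

Where $\chi(s)=0$, a certificate must equal $(0,1)$. Then $\lambda=(0,1)$, whose only minimizer is $s=1$. Hence a set of positive length is missed for every $\mu$. This shows that Theorem 3.6 needs properness, and that $C^\infty$ cannot replace subanalyticity in Theorem 3.5.

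## 5 Scope of the Guarantees

**Exact and Approximate Recovery.** The standard log-sum-exp bound shows that a minimizer $y'$ for $\lambda_i\propto1/y_i$ satisfies $y'_i\le y_i+\mu\log(m)/\lambda_i$. This holds for all problems, including those of Theorem 3.6(2), where almost no point is reached. Our results concern the stronger property in Theorem 2.2, namely that the target itself is optimal.

**Global Minimizers.** As with Theorem 2.2, the guarantees describe global minimizers of the scalarized problem. They do not assert that a gradient method finds these minimizers for nonconvex objectives.

## 6 Conclusion, Limitation, and Future Work

**Conclusion.** STCH can reach the whole Pareto front exactly when the weighted curvature is bounded. On subanalytic problems it always reaches all but an area of $O(\mu\log(1/\mu))$. For general objectives, $\max\{2,n-m+2\}$ derivatives guarantee recovery of almost every proper point. Neither the rate nor the number of derivatives can be improved.

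**Limitation and Future Work.** The constants in Theorem 3.5(1) depend on the problem and are not explicit. The two numerical bounds in Theorem 3.3 are exponentially far apart, although this does not affect the characterization. It would be useful to bound the constants in terms of network size, and to find sharp rates for fronts of dimension below $m-1$.

## A Detailed Proofs

### A.1 Proof of Lemma 3.1

The map $s\mapsto se^{sy_i}$ is an increasing bijection of $[0,\infty)$. Thus the first equation in (1) determines $w_i$ as a continuous function of $t$. This function is zero if $\nu_i=0$, and otherwise increases strictly from $0$ to $\infty$. Exactly one $t$ therefore gives $\sum_iw_i=1/\mu$.

Conversely, a preference $\lambda$ arises from $w=\lambda/\mu$, $t=\sum_jw_je^{w_jy_j}$ and $\nu_i=w_ie^{w_iy_i}/t$. Criterion (2) follows from
$$\sum_ie^{w_i(y_i+h_i)}-\sum_ie^{w_iy_i}=t\sum_i\nu_iE_{w_i}(h_i).$$

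Since $t=\sum_jw_je^{w_jy_j}\le\tau$, we have $w_i\le t\nu_i\le\tau\nu_i$. Some $w_j$ is at least $1/(m\mu)\ge\beta$, and for this index $w_jy_j\ge\beta b$. Hence $t\ge\beta e^{\beta b}$, and
$$w_ie^{w_ib}\ge\nu_i\beta e^{\beta b}\qquad\forall i.$$
If $w_i\ge\beta$, both lower bounds in (3) are immediate. If $w_i<\beta$, the last display gives both $w_i\ge\nu_i\beta$ and $e^{w_ib}\ge\nu_ie^{\beta b}$. ∎

### A.2 Proof of Theorem 3.3

**Lemma A.1** (Quadratic to Exponential Support). *Let $\nu\in\Delta$ and $c_1,\dots,c_m\ge0$. If $\sum_i\nu_i(h_i+c_ih_i^2/2)\ge0$ on $U-y$, then $\sum_i\nu_iE_{2c_i}(h_i)\ge0$ on $U-y$.*

*Proof.* Given $h\in U-y$, put $h_i'=\max\{h_i,-1/c_i\}$, with $h_i'=h_i$ if $c_i=0$. Then $h'\in U-y$. For $c_i>0$, the inequality $(1+s)_+\le e^s$ gives
$$h_i'+\frac{c_i}2h_i'^2=\frac{(1+c_ih_i)_+^2-1}{2c_i}\le E_{2c_i}(h_i).$$
For $c_i=0$, the two outer expressions are equal. Multiply by $\nu_i$, sum, and apply the hypothesis to $h'$. ∎

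**Monotonicity.** Keep a certificate $\nu$ fixed and decrease $\mu$. Then $t$ increases in (1), so no $w_i$ decreases. Hence (2) remains true.

**Sufficiency.** Let $\nu$ attain $\kappa(y)\le\beta/2$, and apply Lemma A.1 with $c_i=\kappa(y)\nu_i$. By (3), $w_i\ge\beta\nu_i\ge2c_i$, so (2) holds.

**Necessity.** Let $\nu$ be a certificate, let $h\in U-y$, and put $u_i=\nu_ih_i$. Since $w_i\le\tau\nu_i$, (2) gives
$$\sum_iE_\tau(u_i)=\sum_i\nu_iE_{\tau\nu_i}(h_i)\ge0.$$
If $|u|\le1/\tau$, the bound $e^s\le1+s+s^2$ for $|s|\le1$ yields $\sum_iu_i\ge-\tau|u|^2$. If $|u|>1/\tau$, then $\sum_iu_i\ge-\sqrt m|u|\ge-\sqrt m\,\tau|u|^2$. Thus $\kappa(y)\le2\sqrt m\,\tau$.

Both bounds are independent of $y$, which proves the remaining assertions. ∎

### A.3 Proof of Corollary 3.4

**Part 1.** Apply Lemma A.1 with $c_i=K/\nu_i$. By (3) and (5), $w_i\ge2K/\rho\ge2c_i$, so (2) holds.

**Part 2.** We may assume $\delta\le\rho/K$. There is $\eta>0$ such that
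$$y\in A,\quad y'\in Y,\quad y'\le y+\eta\mathbf 1\quad\Longrightarrow\quad\|y'-y\|_\infty\le\delta.$$
Otherwise, compactness would give $y\in A$ and a different $y'\in Y$ with $y'\le y$.

Let $h\in U-y$ with $\|h\|_\infty\le\eta$. Choose $y'\in P$ with $y'\le y+h$. Then (4) holds at $y'-y$. Its left side is nondecreasing in each coordinate on $[-\delta,\infty)^m$, so (4) also holds at $h$.

If $\|h\|_\infty>\eta$, then $\nu\cdot h\ge-\|h\|_\infty\ge-|h|^2/\eta$. Part 1 therefore applies with $\max\{K,2/\eta\}$ in place of $K$.

**Part 3.** For $K>m$, let
$$p(h)=\frac1m\sum_ih_i+\frac K2|h|^2,\qquad Y=\{\mathbf 1+h:\ p(h)=0,\ \|h\|_\infty\le K^{-2}\}.$$
The function $p$ is strictly increasing in each coordinate on $[-K^{-2},\infty)^m$. Hence $P=Y$ and $p\ge0$ on $U-\mathbf 1$. Expanding $p$ about any point of $Y-\mathbf 1$ and normalizing its gradient verifies Part 1, with curvature constant $(1+o(1))K$ and $\rho=1/m-o(1)$. We can take $a,b=1+o(1)$, so the right side of (5) is $(2+o(1))m^2K$.

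At $y=\mathbf 1$, a certificate must be $\mathbf 1/m$, so $w_i=1/(m\mu)$. For $h\in Y-\mathbf 1$, (2) becomes
$$\tfrac12\Big(\frac1{m^2\mu}-K\Big)|h|^2+O(|h|^3)\ge0.$$
Letting $h\to0$ gives $1/\mu\ge m^2K$. ∎

### A.4 Proof of Theorem 3.5

We describe $U$ by a translation function in the sense of Gerth & Weidner (1990):
$$\phi(q)=\max_{y'\in Y}\min_i(q_i-y_i'),\qquad q\in\mathbb R^m.$$
For any compact $Y$, the following properties are immediate.

- The function $\phi$ is nondecreasing in each coordinate and 1-Lipschitz for $\|\cdot\|_\infty$.
- We have $\phi(q+s\mathbf 1)=\phi(q)+s$. Hence $\nabla\phi\in\Delta$ wherever $\phi$ is differentiable.
- We have $U=\{\phi\ge0\}$ and $P\subset\Gamma:=\{\phi=0\}$.
- The map $q\mapsto q-\phi(q)\mathbf 1$ represents $\Gamma$ as a Lipschitz graph over $\mathbf 1^\perp$. In particular, $\Gamma$ meets each cube of side $r$ in area $O(r^{m-1})$.

Subscripts on $\phi$ denote partial derivatives. The next lemma does not need subanalyticity.

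**Lemma A.2** (Local-to-Global Support). *Let $y\in P$, $c,r>0$ and $Q=y+[-r,r]^m$. Suppose that $\phi$ is $C^2$ near $Q$, and that $\sum_j|\phi_{ij}|\le c\phi_i$ on $Q$ for all $i$. Suppose also that $\nu=\nabla\phi(y)$ satisfies $\min_i\nu_i\ge e^{-cr}$. Then*
$$\sum_i\nu_iE_{2c}(h_i)\ge0\qquad\forall h\in U-y.$$

*Proof.* On the box $[e^{-cr},e^{cr}]^m$, define $\Phi(s)=\phi(y+c^{-1}\log s)$, with the logarithm taken componentwise. Its Hessian has entries
$$\frac{\phi_{ij}-c\,\delta_{ij}\phi_i}{c^2s_is_j}.$$
This matrix is negative semidefinite, because
$$\sum_{i,j}\phi_{ij}\xi_i\xi_j\le\sum_{i,j}|\phi_{ij}|\xi_i^2\le c\sum_i\phi_i\xi_i^2\qquad\forall\xi\in\mathbb R^m.$$
Hence $\Phi$ lies below its tangent plane at $\mathbf 1$, that is,
$$\phi(y+h)\le\sum_i\nu_iE_c(h_i)\qquad\text{for }\|h\|_\infty\le r. \tag{6}$$

Suppose that $h\in U-y$ violates the conclusion. Then $\sum_i\nu_ie^{2ch_i}<1$, so $h_i<r/2$ for all $i$. Put $h_i'=\max\{h_i,-r\}$. Then $y+h'\in U\cap Q$.

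If $h_i\ge-r$, then $E_c(h_i')\le E_{2c}(h_i)$. If $h_i<-r$, the same inequality follows from $e^{-cr}\le\min_j\nu_j\le1/2$, since
$$E_c(-r)\le-\frac1{2c}\le E_{2c}(h_i).$$
Now (6) gives $0\le\phi(y+h')\le\sum_i\nu_iE_{2c}(h_i)<0$, a contradiction. ∎

**Facts on Subanalytic Sets.** We call a set or function *definable* if it is globally subanalytic. Compact subanalytic sets are definable. We use the following standard facts (van den Dries & Miller, 1996).

- **(F1)** Sets described by first-order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
- **(F2)** Given finitely many definable sets and functions and an integer $k$, there is a finite partition into definable $C^k$ cells, compatible with the sets, on which the functions are $C^k$. Definable bijections preserve dimension, and $\dim(\overline A\setminus A)<\dim A$ for nonempty definable $A$.
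- **(F3)** A positive definable function on $(0,1)$ is at least $r^N$ for some $N\ge1$ and all small $r$.
- **(F4)** A compact definable set of dimension $d$ can be covered by $O(r^{-d})$ cubes of side $r\le1$. Indeed, it is an analytic image of a compact analytic manifold of dimension $d$ (Bierstone & Milman, 1988, Theorem 0.1).

**Part 1, Step 1: The Exceptional Set.** Both $\phi$ and $P^+=P+\mathbb R\mathbf 1$ are definable. Let $\Omega$ be the set of points having a neighborhood on which:

- $\phi$ is $C^3$;
- the indicator of $P^+$ is constant;
- each of the functions $\phi_i$ and $\phi_i\phi_{ijj}-\phi_{ij}^2$ has a constant sign in $\{-,0,+\}$.

By (F1) and (F2), $\Omega$ is definable, open and dense. It is invariant under translation along $\mathbf 1$. Its complement $Z^+$ has dimension at most $m-1$ and is in definable bijection with $(Z^+\cap\Gamma)\times\mathbb R$. Thus the compact set
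$$Z=Z^+\cap\Gamma\cap[a-1,b+1]^m$$
has dimension at most $m-2$.

Let $d(q)$ be the $\|\cdot\|_\infty$-distance from $q$ to $Z^+$. Both $d$ and $\nabla\phi$ are invariant under translation along $\mathbf 1$.

**Step 2: A Lower Bound on the Normal.** At $y\in P\cap\Omega$, every $\phi_i(y)$ is positive. Otherwise $\phi_i$ would vanish near $y$. Then $\phi(y-se_i)=0$ for small $s>0$, so $y-se_i\in U$, which contradicts $y\in P$.

The set $\{y\in P:d(y)\ge r\}$ is compact, because $P=P^+\cap\Gamma$ and the indicator of $P^+$ is locally constant on $\Omega$. The minimum of $\min_i\phi_i$ over this set, taken to be $1$ if the set is empty, is a positive definable function of $r$. By (F3) and translation invariance, there is $N\ge1$ such that, for all small $r$,
$$r^N\le\phi_i(q)\le1\qquad\text{whenever }q\in P^+\text{ and }d(q)\ge r. \tag{7}$$

**Step 3: A Relative Bound on the Hessian.** Let $y\in P$ with $d(y)\ge3r$. The cube $y+[-2r,2r]^m$ is connected, and $d\ge r$ on it. Hence it lies in $P^+$, and (7) holds on it. On this cube, $\ell_i=\log\phi_i$ takes values in $[-N\log(1/r),0]$. In addition,
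$$\partial_{jj}\ell_i=\frac{\phi_i\phi_{ijj}-\phi_{ij}^2}{\phi_i^2}$$
has constant sign there.

For $q\in y+[-r,r]^m$, the function $s\mapsto\ell_i(q+se_j)$ is therefore convex or concave on $[-r,r]$. Its derivative at $0$ lies between its difference quotients over $[-r,0]$ and $[0,r]$. This gives
$$|\phi_{ij}(q)|\le\frac{N\log(1/r)}r\,\phi_i(q).$$
Together with (7), this verifies the hypotheses of Lemma A.2 for $c=mN\log(1/r)/r$.

**Step 4: The Choice of $r$.** Put
$$r=\frac{3m^2Nb}a\,\mu\log(1/\mu).$$
For small $\mu$, (7) applies and $\mu\le r\le\min\{b,1/6\}$. Then $3c\le\beta$ and $b^{-1}N\log(1/r)\le c$. For $\nu=\nabla\phi(y)$, (3) and (7) give $w_i\ge2c$. By Lemma A.2 and (2), $y\in S_\mu$.

Consequently, every $y\in P\setminus S_\mu$ is within $\|\cdot\|_\infty$-distance $3r$ of some $q\in Z^+$. Since $|\phi(q)|\le3r$, the point $q-\phi(q)\mathbf 1$ is within $6r$ of $y$ and belongs to $Z$. By (F4), $P\setminus S_\mu$ is covered by $O(r^{-(m-2)})$ cubes of side $13r$. Each meets $\Gamma$ in area $O(r^{m-1})$, so the missed area is $O(r)$.

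**Part 2.** On $[-1,1]\times[0,1]^{m-2}$, let
$$f(s,x_3,\dots,x_m)=\Big(s^3-\sum_{i\ge3}x_i,\ -s-s^2,\ x_3,\dots,x_m\Big).$$
Every point with $s>0$ is Pareto optimal. Indeed, $f(s',x')\le f(s,x)$ forces $s'\ge s$ and $x'\le x$, and the first objective then forces equality.

Suppose that an interior point with $s>0$ has a certificate $\nu$. Orthogonality gives $3s^2\nu_1=(1+2s)\nu_2$ and $\nu_i=\nu_1$ for $i\ge3$. Hence $\nu_1>0$ and $\nu_2\le3s^2\nu_1$.

Replacing $s$ by $-1$ changes the objectives by $h=(-1-s^3,\ s+s^2,\ 0,\dots,0)$. Since $w_i\le1/\mu$, (2) implies
$$0\le E_{1/\mu}(-1)+3s^2E_{1/\mu}(2s)\le\mu\big(e^{-1/\mu}-1+3s^2e^{2s/\mu}\big).$$
If $s\le\frac12\mu\log(1/\mu)$, then $3s^2e^{2s/\mu}\le\frac34\mu\log^2(1/\mu)$, and the right side is negative for small $\mu$. All these interior points are therefore missed. Their images project onto a set of volume at least $\frac12\mu\log(1/\mu)$ in the last $m-1$ coordinates. Projection does not increase area, which proves the bound.

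**Part 3.** By Theorem 3.3, the set in question is $\{\kappa=\infty\}$, which is definable by (F1). Suppose that it has the same dimension as $P$. By (F2), it contains a nonempty definable $C^2$ submanifold $M$ that is open in $P$. To obtain $M$, take a cell of top dimension in this set and remove the closures of the other cells of $P$.

Suppose that $T_yM\cap\Delta=\emptyset$ at some $y\in M$. Strict separation gives a normal $\nu\in\Delta$ to $M$ with positive entries. Taylor's formula and Corollary 3.4(2), with $A=\{y\}$, then show that $y$ is reached, a contradiction.

Thus $T_yM$ meets $\Delta$ at every $y\in M$. By (F1) and (F2), some nonempty open part of $M$ carries a $C^1$ tangent vector field with values in $\Delta$. An integral curve of this field contains distinct points $y'\le y''$. This contradicts $M\subset P$. ∎

### A.5 Proof of Theorem 3.6

We use two classical results.

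- **Sard's theorem** (Federer, 1969, Theorem 3.4.3). Let $F$ be a $C^k$ map from an open subset of $\mathbb R^d$ to $\mathbb R^m$, and let $0\le j<d$. The image of $\{\operatorname{rank}DF\le j\}$ has Hausdorff measure zero in dimension $j+(d-j)/k$.
- **Alexandrov's theorem** (Evans & Gariepy, 1992, Section 6.4). A convex function on an open convex set has a second-order Taylor expansion at almost every point.

**Part 1, Step 1: Removing Degenerate Values.** Absorb $z^*$ into $f$. For a closed face $F$ of $X$, including $X$ itself, let $T_F$ be its direction space. Put
$$\Sigma=\bigcup_Ff\big(\{x\in F:\ \dim Df(x)T_F\le m-2\}\big).$$
This set is compact and has area zero. For faces of dimension at most $m-2$, the latter claim is immediate. For the other faces it follows from Sard's theorem, because $m-2+(n-m+2)/k\le m-1$.

**Step 2: Semiconvexity.** Fix $y\in P\setminus\Sigma$. Let $x\in f^{-1}(y)$, and let $F$ be the face containing $x$ in its relative interior. The space $Df(x)T_F$ has dimension at least $m-1$. It does not contain $\mathbf 1$, since otherwise all objectives could be decreased. Hence the map
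$$T_F\times\mathbb R\to\mathbb R^m,\qquad(v,s)\mapsto Df(x')v+s\mathbf 1,$$
is onto at $x'=x$. For $x'$ near $x$, it has linear right inverses $h\mapsto(v(h),s(h))$ with uniformly bounded norms.

For $x'\in X$ near $x$ and small $h$, we have $x'+v(h)\in X$. Since $f$ is $C^2$,
$$f(x'+v(h))\le f(x')+h-s(h)\mathbf 1+C|h|^2\mathbf 1. \tag{8}$$
A finite cover of $f^{-1}(y)$ gives a neighborhood $V$ of this set in $X$ and common constants $C,\varepsilon>0$ such that (8) holds for $x'\in V$ and $|h|\le\varepsilon$.

If $f(x')$ attains the maximum defining $\phi(q)$, then $f(x')\le q-\phi(q)\mathbf 1$. The right side tends to $y$ as $q\to y$. Compactness and $y\in P$ therefore force $x'\in V$ for all $q$ near $y$. By (8),
$$\phi(q+h)\ge\phi(q)+s(h)-C|h|^2\qquad\text{for }|h|\le\varepsilon,$$
where the linear function $s$ depends on $q$. On a small ball around $y$, the function $\phi+C|\cdot|^2$ thus has a supporting affine function at every point. It is therefore convex on this ball.

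**Step 3: Almost Every Proper Point.** By Alexandrov's theorem,
$$\phi(q+h)=\phi(q)+\nabla\phi(q)\cdot h+O(|h|^2) \tag{9}$$
at almost every $q$ in the ball. The validity of (9) is invariant under translation along $\mathbf 1$, and $\Gamma$ is a Lipschitz graph in this direction. By Fubini's theorem, (9) holds at almost every point of $\Gamma$ in the ball, with respect to area. Countably many such balls cover $P\setminus\Sigma$, so (9) holds almost everywhere on $P$.

Let $y\in P_{\rm prop}$ satisfy (9), and put $\nu=\nabla\phi(y)$. Suppose that $\nu_i=0$. Then $\phi(y-se_i)=-\varepsilon_s$, where $0\le\varepsilon_s=o(s)$ as $s\downarrow0$. So some $y'\in Y$ satisfies $y'\le y-se_i+\varepsilon_s\mathbf 1$. Properness gives $s-\varepsilon_s\le M\varepsilon_s$, which is false for small $s$.

All entries of $\nu$ are therefore positive. Since $\phi=0$ on $P$, (9) and Corollary 3.4(2), with $A=\{y\}$, show that $y$ is reached for small $\mu$.

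Finally, $P_{\rm prop}$ is a countable union of closed sets and has finite area. For each $\mu$, the set of all STCH minimizers in $Y$ is compact. Thus the sets $P_{\rm prop}\setminus S_\mu$ are Borel. By Theorem 3.3 they decrease to a null set as $\mu\downarrow0$, so their areas tend to zero.

**Part 2, Step 1: A Rough Front.** Continuously differentiable functions with few proximal subgradients are known (Clarke et al., 1995). We use an explicit Weierstrass series. Let $B=144$ and
$$\psi(s)=\frac12\sum_{l\ge1}B^{-3l/2}\cos(2\pi B^ls).$$
Then $\psi$ is $C^1$ and $|\psi'|\le\pi/11<1/2$. Its second difference is
$$\delta_u\psi(s):=\psi(s+u)+\psi(s-u)-2\psi(s)=\sum_{l\ge1}B^{-3l/2}\cos(2\pi B^ls)\big(\cos(2\pi B^lu)-1\big).$$

Take $u=B^{-j}/2$. The terms with $l>j$ vanish. The terms with $l<j$ have total absolute value at most $\frac{\pi^2}{22}B^{-3j/2}<\frac12B^{-3j/2}$. If the $(j+1)$-st digit of $s$ in base $B$ is zero, the term $l=j$ is at most $-B^{-3j/2}$. Almost every $s$ has infinitely many zero digits, so
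$$\liminf_{u\downarrow0}\frac{\delta_u\psi(s)}{u^2}=-\infty\qquad\text{for almost every }s\in[0,1]. \tag{10}$$

Consider the surface of positive area
$$R=\Big\{\Big(s_1,\dots,s_{m-1},\ \psi(s_1)-\sum_{i<m}s_i\Big):\ s\in[0,1]^{m-1}\Big\},$$
and suppose that
$$R\subset f(X)\subset R+\mathbb R_+e_m. \tag{11}$$
By the mean value theorem, the difference $h$ of two points of $R$ satisfies $\theta h_1+h_2+\dots+h_m=0$ for some $\theta\in[1/2,3/2]$. Hence $\max_i(-h_i)\le3m\max_jh_j$. This inequality persists when $h_m$ is increased. So the front is $R$, up to the shift by $z^*$, and all its points are proper.

At an interior point of $R$, a certificate must be proportional to $(1-\psi'(s_1),1,\dots,1)$, so $\nu_m>0$. Let $h^\pm$ be the displacements obtained by replacing $s_1$ with $s_1\pm u$. They have size $O(u)$, so (2) gives $\nu\cdot h^\pm\ge-O(u^2)$. Adding the two inequalities gives $\nu_m\delta_u\psi(s_1)\ge-O(u^2)$. By (10), $s_1$ lies in a null set that does not depend on $\mu$. Thus $\bigcup_\mu S_\mu$ has area zero.

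**Step 2: Realizing the Front.** It remains to find a $C^k$ map satisfying (11). For $k=1$, use the parametrization of $R$. Now let $2\le k\le n-m+1$. We use a nested-cube construction in the style of Whitney (1935) and Kaufman (1979), with an added lift that keeps the image above the front.

Let $D=2^{k+1}$, and choose $0<\gamma<1/2$ with $D\gamma^k>1$. Starting from $Q_\emptyset=[0,1]^{k+1}$, define cubes $Q_\omega$ of side $\gamma^{|\omega|}$ for words $\omega$ over $\{0,\dots,D-1\}$. To obtain the children of a cube, split it into $D$ subcubes of half the side length and center one child in each.

For nonempty $\omega$, let $\chi_\omega$ be a smooth function with values in $[0,1]$ that equals $1$ on $Q_\omega$ and is supported in the interior of the corresponding subcube. We take all $\chi_\omega$ to be rescaled translates of one function. Bumps of the same level $j$ then have disjoint supports and $C^k$ norm $O(\gamma^{-kj})$.

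Write $\omega^-$ for the parent of $\omega$, and put
$$s_\omega=\sum_{l\le|\omega|}\omega_lD^{-l},\qquad p_\omega=\big(s_\omega,\ \psi(s_\omega)+D^{-|\omega|}\big),$$
$$G=p_\emptyset+\sum_{j\ge1}\sum_{|\omega|=j}\chi_\omega\,(p_\omega-p_{\omega^-}).$$
The sum at level $j$ has $C^k$ norm $O((D\gamma^k)^{-j})$. Hence $G:\mathbb R^{k+1}\to\mathbb R^2$ is $C^k$.

If $x$ lies in a cube of every level, the series telescopes to $G(x)=(s,\psi(s))$, where the nested cubes specify the digits of $s$ in base $D$. Every $s\in[0,1]$ occurs in this way.

Any other $x\in Q_\emptyset$ lies in a last cube $Q_\alpha$, say of level $j$. Then $G(x)=(1-\theta)p_\alpha+\theta p_\omega$ for some child $\omega$ and some $\theta\in[0,1]$. Put $s=G_1(x)\in[0,1]$. Since $|s_\omega-s_\alpha|\le D^{-j}$ and $|\psi'|\le1/2$,
$$G_2(x)\ge\psi(s)-\theta(1-\theta)D^{-j}+(1-\theta)D^{-j}\ge\psi(s).$$
Thus $G(Q_\emptyset)$ contains the graph of $\psi$ over $[0,1]$ and lies on or above it.

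For $x\in[0,1]^{k+1}$ and $v\in[0,1]^{m-2}$, define
$$f(x,v)=\Big(G_1(x),\ v_1,\dots,v_{m-2},\ G_2(x)-G_1(x)-\sum_iv_i\Big).$$
This map is $C^k$ and satisfies (11). It uses $k+m-1\le n$ variables, and we let it be constant in any remaining ones. ∎
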